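# The efficiency bound for a semiparametric latent factor model with unknown cross-sectional dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subjects in large scale temporal data often remain correlated after common factors are removed, and it is rarely known which subjects are correlated with which. We determine how much of this dependence can be used to estimate regression coefficients from $n$ subjects and $T$ time points. The errors are Gaussian, heteroscedastic and serially correlated, with unknown clusters or unknown spatial locations, and the regressors are independent across subjects apart from their factor component. The smallest attainable asymptotic variance is that of generalized least squares (GLS) with a block diagonal part of the true covariance. The blocks minimize their total entropy less a reward of $\ln n$ per block. No estimator does better, even if it is told the covariance up to a relabeling of the subjects. A two-stage estimator attains the bound without that knowledge when $T\to\infty$, and gives valid confidence sets. Both statements hold away from the jumps of the bound. For a stationary spatial field, the optimal variance drops from the arithmetic to the harmonic mean of the spectral density at $T=2\ln n/\ln(\mathrm{AM}/\mathrm{GM})$, where AM and GM are its arithmetic and geometric means. Over covariances with bounded row sums, oracle GLS can be matched if and only if $T/\ln n\to\infty$.

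*AMS 2020 subject classifications:* primary 62H25; secondary 62M10, 62C20.

*Keywords:* Cross-sectional dependence, Efficient estimation, Large scale temporal data, Phase transition, Submodularity.

## 1. Introduction

Studies in genomics, environmental science and finance often follow many subjects over few time points. For such data Zhang, Zhou and Wang [19], building on Fan et al. [11], proposed the model

$$y_{it}=z_{it}^\top\beta+g(x_i)^\top f_t+u_{it},\qquad i\in\{1,\dots,n\},\ t\in\{1,\dots,T\},\tag{1}$$

with latent factors $f_t$ and loadings that are nonparametric functions of covariates $x_i$. Their aim is to estimate $\beta$ as well as oracle GLS does, with no restriction on the relation between $n$ and $T$. To this end they require $u_{it}$ to be uncorrelated across subjects. They argue that otherwise its covariance must be estimated consistently, which calls for a condition such as $\sqrt n\ln n=o(T)$, and they leave that case open [19, Sections 2.1 and 7].

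The available methods for unknown cross-sectional dependence threshold the sample covariance [10] and insert it into GLS [1,2]. Bai, Choi and Liao [1] prove equivalence to the oracle for possibly non-Gaussian errors, under conditions that require $T^2/n\to\infty$. Such results give sufficient conditions. They do not say how long a panel must be, or what is the best possible variance in a shorter one.

We answer both questions for Gaussian errors. Let $\Sigma_B$ be the covariance matrix of all errors of the subjects in a set $B$. Let $\mathcal P_*$ be a partition of the subjects that minimizes

$$\sum_{B\in\mathcal P}\Big(\tfrac12\ln\det\Sigma_B-\ln n\Big).\tag{2}$$

The efficiency bound is the variance of the GLS estimator that knows all covariances within blocks of $\mathcal P_*$ and ignores all covariances between them. Dependence between blocks is useless to first order, however it is processed. Dependence within blocks can be used at no first-order cost. As $T/\ln n$ grows the blocks merge, and the bound moves from working independence to the oracle.

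Partitions of the form (2) are the principal partitions of a submodular function [14], and Chan et al. [5] proposed them for clustering variables with a known law. The level $\ln n$ is the mutual information threshold for aligning two Gaussian databases [7]. Wang and Hu [18] show that matching several shuffled views of independent objects is governed by the shared information, which is the first breakpoint of the principal partitions. Lee et al. [13] obtain a related staircase for recovering planted subgraphs. These works concern recovery of a hidden structure. Failure of recovery does not by itself bound the variance of a regression estimator, which may average over many candidate structures. We bound the Fisher information directly, by computing the entropy of a randomly relabeled panel and differentiating it. We also allow dependence that does not split into independent groups, and our estimator does not know the law of any block.

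Section 2 presents the model and the estimator, Section 3 the theory, and Section 4 inference. Section 5 evaluates the bound in three examples. Section 6 discusses limitations, and Section 7 contains the proofs.

## 2. Methodology

### 2.1. A latent factor model with dependent subjects

In (1), we let the $p$ regressors share the loadings:

$$z_{it}=\Theta_t\,g(x_i)+v_{it}.$$

We condition on $x_i$, $f_t$ and $\Theta_t$, and treat $g$, $f_t$ and $\Theta_t$ as unknown parameters. The factors need not be pervasive, and their number is not used. Put $N=nT$ and stack the observations subject by subject:

$$y=Z\beta+m+u,\qquad Z=M+V,\qquad \Sigma=\operatorname{Var}(u).$$

Here $m$ and $M$ are the factor components. Let $\Pi$ project each cross-section onto the span of $J\ge1$ basis functions of $x_i$. Limits are taken as $n\to\infty$, with $T=T_n$ and $p$ fixed. The constant $L>1$ is known.

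**Condition 1.**

(i) The matrices $V_i=(v_{i1},\dots,v_{iT})^\top$ are i.i.d., centered and independent of $u$. For each unit vector $c$, the matrix $\Lambda_c=\operatorname{Var}(V_1c)$ satisfies $\Lambda_c\preceq LI_T$ and $\operatorname{tr}\Lambda_c\ge T/L$, and $\mathrm E\|V_1c\|^4\le LT^2$.

(ii) $J=o(n)$ and $\|(I-\Pi)m\|+\|(I-\Pi)M\|_F\to0$.

Under the smoothness assumed in [19], with boundedly many factors and bounded $f_t,\Theta_t$, the squared norms in (ii) are $O(nTJ^{-4})$. A suitable $J$ then exists whenever $T=o(n^3)$.

**Condition 2.** The process $(u_{1t},\dots,u_{nt})$ is centered, stationary and Gaussian. Its autocovariances satisfy $|\Gamma_{ij}(l)|\le a_{|l|}$ for a fixed summable sequence $(a_l)$. Its spectral density $\sum_l\Gamma(l)e^{-\mathrm il\omega}$ has eigenvalues in $[1/L,L]$.

Each subject may thus have its own variance and dynamics, and subjects may be correlated at any lag.

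### 2.2. The learnable partition

For $B\subseteq[n]=\{1,\dots,n\}$, let $E_B$ extract the $|B|T$ coordinates of the subjects in $B$. Write $x_B=E_Bx$ and $S_B=E_BSE_B^\top$. For a partition $\mathcal P$ with $|\mathcal P|$ blocks, $S_{\mathcal P}$ is $S$ with the entries between different blocks set to zero. Define

$$h(B)=\frac{\ln\det\Sigma_B}{2T},\qquad h(\mathcal P)=\sum_{B\in\mathcal P}h(B),\qquad \psi_\lambda(\mathcal P)=h(\mathcal P)-\lambda|\mathcal P|.$$

Let $\mathcal P_\lambda$ be a minimizer of $\psi_\lambda$, and let $n\Psi_n(\lambda)$ be the minimum. Set

$$\lambda_n=\frac{\ln n}{T},\qquad \mathcal P_*=\mathcal P_{\lambda_n},\qquad \Sigma_*=\Sigma_{\mathcal P_*},\qquad \mathcal I=\mathrm E(V^\top\Sigma_*^{-1}V).$$

We call $\mathcal P_*$ the *learnable partition*. Naming one more member of a block costs $\ln n$ nats, and a block forms when its dependence saves more entropy than its members cost.

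The infeasible GLS estimator based on $\mathcal P$ is

$$\widetilde\beta(\mathcal P)=\beta+(V^\top\Sigma_{\mathcal P}^{-1}V)^{-1}V^\top\Sigma_{\mathcal P}^{-1}u.$$

The partition with one block gives oracle GLS.

### 2.3. Two-stage partition-based estimation

#### 2.3.1. First stage: a working precision matrix

For each $j$, fix a sequence that is $L^2$-dense among the spectral densities of real $j$-variate processes with eigenvalues in $[1/L,L]$. For a tuning integer $k$, let $\mathcal D_j$ consist of the $jT\times jT$ covariance matrices generated by its first $k$ terms. Write $p_S$ for the $N(0,S)$ density.

The candidate blocks are the nonempty sets of size at most $k$. If $\lambda_n>1+\ln L$, only singletons are candidates. Given residuals $e\in\mathbb R^N$, let $\widehat S_B$ maximize $p_S(e_B)$ over $S\in\mathcal D_{|B|}$. For a margin $\delta_n>0$, solve the linear program

$$\min_{w\ge0}\ \sum_Bw_B\Big\{-\frac1T\ln p_{\widehat S_B}(e_B)-\lambda_n-\delta_n\Big\}\quad\text{subject to}\quad\sum_{B\ni i}w_B=1,\ \ i\in[n],\tag{3}$$

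breaking ties by a fixed rule. The solution is not rounded. We use it to form

$$\widehat\Omega(e)=\sum_Bw_BE_B^\top\widehat S_B^{-1}E_B.\tag{4}$$

Since $\sum_Bw_BE_B^\top E_B=I$, this matrix has eigenvalues in $[1/L,L]$.

#### 2.3.2. Second stage: GLS-type estimator of $\beta$

Let $\widetilde y=(I-\Pi)y$ and $\widetilde Z=(I-\Pi)Z$. For $b\in\mathbb R^p$, put

$$\widehat\beta(b)=(\widetilde Z^\top\widehat\Omega\widetilde Z)^{-1}\widetilde Z^\top\widehat\Omega\widetilde y,\qquad\widehat\Omega=\widehat\Omega(\widetilde y-\widetilde Zb).$$

**Algorithm 1. PAGE (partition-based GLS estimator)**

*Input:* the data, $\Pi$, $L$, $k$ and $\delta_n$.

1. Regress $\widetilde y$ on $\widetilde Z$ by least squares, and round to the grid $N^{-1/2}\mathbb Z^p$ to get $\widehat\beta^0$.
2. Compute $\widehat\Omega$ from (3) and (4), with $e=\widetilde y-\widetilde Z\widehat\beta^0$.
3. Compute $\bar\beta=\widehat\beta(\widehat\beta^0)$ and $\widehat{\mathcal I}=\widetilde Z^\top\widehat\Omega\widetilde Z$.

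*Output:* $\bar\beta$ and $\widehat{\mathcal I}$.

## 3. Theoretical properties of PAGE

### 3.1. Preliminaries

**Condition 3 (Short-range dependence).** There is a function $\epsilon(r)\to0$ such that, for all $n$ and $r$, some partition $\mathcal C$ into blocks of size at most $r$ satisfies $\|\Sigma-\Sigma_{\mathcal C}\|_F\le\epsilon(r)\sqrt N$.

This is a covariance version of hyperfiniteness [9], and $\mathcal C$ is not known. It covers clusters of bounded size. It also covers fields on a cube of $\mathbb Z^d$, stationary in space or not, whose covariances have a square-summable envelope in the space-time lag. There one cuts the cube into smaller cubes.

**Condition 4 (No jump at $\lambda_n$).** For every sequence $\lambda_n'=\lambda_n+o(1)$ and every choice of minimizers, $h(\mathcal P_{\lambda_n'})-h(\mathcal P_*)=o(n)$.

Condition 4 holds in each of the following cases.

- *$\lambda_n\to0$.* Here we use $0\le h(\mathcal P_\lambda)-h([n])\le|\lambda|n$.
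- *$\lambda_n\ge1+\ln L$.* Splitting one subject from a block raises $h$ by at most $\ln L$, so $\mathcal P_\lambda$ consists of singletons for $\lambda>\ln L$.
- *$\Psi_n$ converges pointwise, and $\lambda_n$ tends to a point where the limit is differentiable.* Here $-|\mathcal P_\lambda|/n$ is a supergradient of the concave function $\Psi_n$, so it converges along $\lambda_n'$. Only countably many limits of $\lambda_n$ are excluded.

To specify the tuning, note that the spectral densities of sets of at most $r$ subjects form a totally bounded family in $L^2$, by Condition 2. Parseval's identity then gives numbers $d(r,k)$, free of $n$ and $T$ and tending to zero as $k\to\infty$, such that

$$\min_{S\in\mathcal D_{|B|}}\|S-\Sigma_B\|_F\le d(r,k)\sqrt T\qquad\text{for }|B|\le r.\tag{5}$$

If $k\to\infty$ and $k=o(T)$, we can let $r\to\infty$ so slowly that $r\le k$ and

$$\eta_n:=\epsilon(r)+d(r,k)+\sqrt{J/n}+2^r\sqrt{r/T}+k\exp(2^r)/T\longrightarrow0.\tag{6}$$

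This sequence depends on the class described by the conditions, and not on the particular $\Sigma$.

### 3.2. Statistical guarantees

Fix $a\in\mathbb R^p\setminus\{0\}$ and parameter values $\beta_0,g,f_t,\Theta_t,\Sigma$. Put $\sigma_n^2=a^\top\mathcal I^{-1}a$ and $\gamma=\mathcal I^{-1}a/\sigma_n$. For a permutation $\tau$ of $[n]$, let $\Sigma^\tau$ be $\Sigma$ with its subjects relabeled. Let $\mathrm E_{\theta,\tau}$ refer to the model with coefficient $\beta_\theta=\beta_0+\theta\gamma$, factors $f_t-\theta\Theta_t^\top\gamma$ and error covariance $\Sigma^\tau$.

**Theorem 1.** *Under Conditions 1–4, for every $\vartheta>0$,*

$$\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{|\theta|\le\vartheta}\ \frac1{n!}\sum_\tau\mathrm E_{\theta,\tau}\min\Big[\frac{\{a^\top(\check\beta-\beta_\theta)\}^2}{\sigma_n^2},\,4\vartheta^2\Big]\ \ge\ \frac1{1+\pi^2/\vartheta^2}.\tag{7}$$

*The infimum is over all estimators, which may know everything except $\theta$ and $\tau$.*

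**Theorem 2.** *Assume Conditions 1–4. Let $T\to\infty$, $k\to\infty$, $k=o(T)$, $\delta_n\to0$ and $\eta_n=o(\delta_n)$. Then*

$$\bar\beta=\widetilde\beta(\mathcal P_*)+o_P(N^{-1/2}),\qquad \mathcal I^{1/2}(\bar\beta-\beta)\xrightarrow{d}N(0,I_p).$$

*For every $\vartheta$, the risk of $\bar\beta$ under the loss in (7) is at most $1+o(1)$, uniformly in $|\theta|\le\vartheta$ and $\tau$.*

Letting $\vartheta\to\infty$ shows that $\mathcal I^{-1}$ is the exact efficiency bound. The bound belongs to each dependence structure separately, and one estimator attains it for all of them.

At the two ends of the range of $T$, Conditions 3 and 4 are not needed.

**Theorem 3.** *Assume Conditions 1 and 2.*

*(i) If $T\le\ln n/(1+\ln L)$, then $\mathcal P_*$ consists of singletons and (7) holds. This includes fixed $T$.*

*(ii) If $T/\ln n\to\infty$, a single estimator equals oracle GLS up to $o_P(N^{-1/2})$ for all covariances with*

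$$\max_i\sum_j\sum_l|\Gamma_{ij}(l)|\le L.\tag{8}$$

*This remains true for dependent $V_i$, provided that $V$ is independent of $u$, $\mathrm E(Vcc^\top V^\top)\preceq LI$ for unit $c$, and $\|(V^\top V)^{-1}\|=O_P(N^{-1})$.*

*(iii) If $T/\ln n\not\to\infty$, there are covariances satisfying (8) for which, along a subsequence, (7) holds and $\sigma_n^2$ exceeds the asymptotic variance of oracle GLS by a fixed factor greater than one.*

Part (i) assumes no sparsity. In a short enough panel, no well-conditioned Gaussian dependence among subjects can be exploited. Parts (ii) and (iii) concern a row-sum class of the kind suggested in [19, Section 7]. They replace $\sqrt n\ln n=o(T)$ by the necessary and sufficient condition $\ln n=o(T)$.

**Remark 1.** Suppose that the errors are serially independent, and that $\mathcal D_j$ is built from a dense sequence of constant spectral densities. Then Theorems 1, 2 and 4 hold without the bound $\Lambda_c\preceq LI_T$. In particular, $v_{it}$ may be time invariant.

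## 4. PAGE-based inference

**Theorem 4.** *Under the conditions of Theorem 2, $\widehat{\mathcal I}=\mathcal I+o_P(N)$ and $\widehat{\mathcal I}^{1/2}(\bar\beta-\beta)\xrightarrow{d}N(0,I_p)$.*

Hence $\{b:(\bar\beta-b)^\top\widehat{\mathcal I}(\bar\beta-b)\le\chi^2_{p,1-\alpha}\}$ has asymptotic coverage $1-\alpha$. No sandwich correction is needed, although $\widehat\Omega$ is in general inconsistent for $\Sigma^{-1}$.

## 5. Examples

In this section the errors are serially independent. Then $\mathcal I^{-1}=\mathsf v_n\{\mathrm E(V^\top V)\}^{-1}$, where $\mathsf v_n=N/\operatorname{tr}\Sigma_*^{-1}$. "Below $T^*$" means $\limsup T/T^*<1$, and "above $T^*$" means $\liminf T/T^*>1$.

**Corollary 1 (Unknown locations).** *Let the subjects occupy a cube of $\mathbb Z^d$ in unknown order. Let the errors form a stationary field whose spectral density is nonconstant, with values in $[1/L,L]$ and with arithmetic, geometric and harmonic means AM, GM and HM. Put*

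$$T^*=\frac{2\ln n}{\ln(\mathrm{AM}/\mathrm{GM})}.$$

*Then $\mathsf v_n\to\mathrm{AM}$ below $T^*$, and $\mathsf v_n\to\mathrm{HM}$ above $T^*$. Conditions 3 and 4 hold in both cases.*

So least squares is efficient below $T^*$, and oracle GLS is attainable above it. There is no intermediate regime.

**Corollary 2 (Unknown clusters).** *Let the subjects form independent clusters of fixed size $b\ge2$. Let the covariance $R$ of a cluster have unit diagonal and off-diagonal entries $\rho\in(0,1)$. Put $T^*=2(b-1)\ln n/(-\ln\det R)$. Then $\mathsf v_n\to1$ below $T^*$, and $\mathsf v_n\to b/\operatorname{tr}R^{-1}$ above $T^*$. Conditions 3 and 4 hold in both cases.*

For $\rho=0.3$, the threshold is about $21.2\ln n$ when $b=2$ and $7.8\ln n$ when $b=20$. Clusters can therefore be fully exploited well before isolated pairs with the same correlation become useful.

**Corollary 3 (Unknown chain).** *Let the errors have unit variance and form a Markov chain in an unknown order, with neighbor correlations $|\rho_i|\le\rho<1$. Then one may take $\mathcal P_*$ to keep exactly the links with $-\frac12\ln(1-\rho_i^2)>\lambda_n$, and*

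$$\mathsf v_n^{-1}=1+\frac2n\sum_{i\ \mathrm{kept}}\frac{\rho_i^2}{1-\rho_i^2}.$$

Here the bound passes through intermediate values. At the dimensions of the air quality data in [19], $n=129$ and $T=104$, the asymptotic cutoff is $|\rho_i|\approx0.30$. The regime $T\asymp\ln n$ thus concerns panels and correlations of ordinary size.

## 6. Discussions

Under Conditions 1–4, efficient estimation with unknown cross-sectional dependence reduces to the partition problem (2). The same partition describes the information in the data and the limit of the optimal weights.

Several questions remain open. The constants rely on Gaussian errors. If the regressors share the hidden clusters, they carry information about those clusters, and Theorem 1 does not apply. Without Condition 3, as on expander networks, we have only the two extremes of Theorem 3. We do not treat the jumps excluded by Condition 4, or attainment for fixed $T$. Finally, PAGE is designed to establish attainability. Its linear program has up to $n^k$ variables, where $k$ may grow arbitrarily slowly, and we have not studied its finite sample performance.

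## 7. Proofs of main theorems and technical results

Let $\mathbb S_L$ be the class of symmetric matrices with eigenvalues in $[1/L,L]$. It contains $\Sigma$. It is closed under inversion, principal submatrices, Schur complements and $S\mapsto S_{\mathcal P}$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $L$ and $p$. Put $c_1=\frac12\ln(2\pi e)$ and $L'=e^{1/8}L$. Define

$$\bar p_\Sigma=\frac1{n!}\sum_\tau p_{\Sigma^\tau},\qquad H(\Sigma)=-\int\bar p_\Sigma\ln\bar p_\Sigma .$$

Passing to subsequences, we may assume that $\lambda_n$ stays on one side of $1+\ln L$. If $\lambda_n\le1+\ln L$, then $T\to\infty$.

### 7.1. Proof of the main results

**Proof of Theorems 1 and 3(i).** Let $X\sim\bar p_\Sigma$ and $\phi=-\nabla\ln\bar p_\Sigma(X)$. For any sequence $0\preceq\Lambda\preceq LI_T$, put $\bar\Lambda=I_n\otimes\Lambda$. We first show that

$$\mathrm E(\phi^\top\bar\Lambda\phi)\le\operatorname{tr}(\bar\Lambda\Sigma_*^{-1})+o(N).\tag{9}$$

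*Step 1: from information to entropy.* For $0<s\le1/(9L^2)$ we have $\Sigma-s\bar\Lambda\in\mathbb S_{L'}$. Relabeling fixes $\bar\Lambda$, so $X=X_0+\sqrt s\,\bar\Lambda^{1/2}\xi$, with independent $X_0\sim\bar p_{\Sigma-s\bar\Lambda}$ and $\xi\sim N(0,I)$.

The difference $H(\Sigma)-H(\Sigma-s\bar\Lambda)$ is the mutual information between $\xi$ and $X$. A law with mean $\mu$ has Kullback–Leibler divergence at least $\|\mu\|^2/2$ from $N(0,I)$. The mutual information is therefore at least $\frac12\mathrm E\|\mathrm E(\xi\mid X)\|^2$. Gaussian integration by parts gives $\mathrm E(\xi\mid X)=\sqrt s\,\bar\Lambda^{1/2}\phi$. We obtain a one-sided form of de Bruijn's identity [16]:

$$\mathrm E(\phi^\top\bar\Lambda\phi)\le\frac2s\{H(\Sigma)-H(\Sigma-s\bar\Lambda)\}.\tag{10}$$

*Step 2: the case $\lambda_n\le1+\ln L$.* Apply Proposition 1(i) to the partition in Lemma 3(ii), with $r$ and $k$ growing slowly. This gives

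$$H(\Sigma)\le N\{c_1+\lambda_n+\Psi_n(\lambda_n)\}+o(N).$$

The matrix $\Sigma-s\bar\Lambda$ satisfies Condition 3 with the same $\epsilon$. Let $\mathcal P^s$ be its learnable partition. Use $n\Psi_n(\lambda_n)\le\psi_{\lambda_n}(\mathcal P^s)$ above, and apply Proposition 1(ii) to $\Sigma-s\bar\Lambda$. Uniformly in $s$,

$$\begin{aligned}H(\Sigma)-H(\Sigma-s\bar\Lambda)&\le\tfrac12\ln\det\Sigma_{\mathcal P^s}-\tfrac12\ln\det(\Sigma_{\mathcal P^s}-s\bar\Lambda)+o(N)\\&=\tfrac s2\operatorname{tr}(\bar\Lambda\Sigma_{\mathcal P^s}^{-1})+O(s^2N)+o(N).\end{aligned}\tag{11}$$

Let $s\to0$ so slowly that the last term is $o(sN)$. The partition objectives of the two covariances differ by $O(sn)$, so $\psi_{\lambda_n}(\mathcal P^s)\le n\Psi_n(\lambda_n)+o(n)$. Lemma 2(ii) gives $\|\Sigma_{\mathcal P^s}^{-1}-\Sigma_*^{-1}\|_F^2=o(N)$, and (9) follows.

*Step 3: the case $\lambda_n\ge1+\ln L$.* Take $j=\lfloor\lambda_n/(1+\ln L)\rfloor$ independent copies of $u$, and relabel them all by the same random permutation. The score of one copy is the conditional expectation of the corresponding part of the joint score. By Jensen's inequality, the left side of (9) for the enlarged panel, with $I_j\otimes\Lambda$ in place of $\Lambda$, is at least $j$ times the original one. The trace and $N$ are multiplied by exactly $j$.

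It thus suffices to treat the enlarged panel. Its length $jT$ tends to infinity and is at most $\ln n/(1+\ln L)$. It satisfies (5) with the matrices in $\mathcal D_1$ replicated. Proposition 1(i) for singletons and Proposition 2 give (11), with singletons in place of $\mathcal P^s$. Letting $s\to0$ slowly proves (9), without Conditions 3 and 4.

*Step 4: the risk bound.* In the family of Theorem 1, $y=Z\beta_0+m+\theta V\gamma+u$. With $\tau$ uniform, the error has density $\bar p_\Sigma$. The eigenvalues of $\mathcal I$ are of order $N$, so $\|\gamma\|^2\asymp N^{-1}$. By (9), the Fisher information for $\theta$ is

$$\mathrm E(\phi^\top V\gamma)^2\le\gamma^\top\mathcal I\gamma+o(1)=1+o(1).$$

The van Trees inequality [12] bounds the Bayes quadratic risk below by the reciprocal of the sum of the model and prior informations. The prior $\vartheta^{-1}\cos^2\{\pi\theta/(2\vartheta)\}$ on $[-\vartheta,\vartheta]$ has information $\pi^2/\vartheta^2$. Apply the inequality to $a^\top(\check\beta-\beta_0)/\sigma_n$, clipped to $[-\vartheta,\vartheta]$. Since $a^\top\gamma=\sigma_n$, its squared error is at most the loss in (7). □

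**Proof of Theorems 2 and 4.** For a matrix or row vector $Q$ independent of $V$, Condition 1 gives

$$\mathrm E(\|QV\|_F^2\mid Q)\le pL\|Q\|_F^2.\tag{12}$$

For deterministic symmetric $Q$ with bounded operator norm, it also gives

$$V^\top QV=\mathrm E(V^\top QV)+o_P(N).\tag{13}$$

Indeed, the terms within subjects have total variance $O(nT^2)$, and the terms between subjects have total variance $O(\|Q\|_F^2)=O(N)$. In particular, $\|\widetilde Z-V\|_F=o_P(\sqrt N)$ and $\|(V^\top V)^{-1}\|=O_P(N^{-1})$.

First take $b=\beta$. Then $e=(I-\Pi)(m+u)$ is independent of $V$, and $\|e-u\|=O_P(\sqrt{JT})$. Proposition 3 and (12) yield

$$\widetilde Z^\top\widehat\Omega\widetilde Z=V^\top\Sigma_*^{-1}V+o_P(N).\tag{14}$$

Since $\|\Pi\Sigma_*^{-1}u\|^2=O_P(JT)$, they also yield

$$\widetilde Z^\top\widehat\Omega e-V^\top\Sigma_*^{-1}u=V^\top\{(I-\Pi)\widehat\Omega e-\Sigma_*^{-1}u\}+M^\top(I-\Pi)\widehat\Omega e=o_P(\sqrt N).\tag{15}$$

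Thus $\widehat\beta(\beta)=\widetilde\beta(\mathcal P_*)+o_P(N^{-1/2})$.

We now use Le Cam's discretization argument, as in [4]. Let $b_n$ be deterministic with $\sqrt N(b_n-\beta)$ bounded. Consider the model with coefficient $b_n$ and factor component $m-M(b_n-\beta)$. It satisfies the same conditions, and its error, as a function of the data, is $u-V(b_n-\beta)$. Under that model, (14) holds at $b_n$ and

$$\widehat\beta(b_n)=b_n+(V^\top\Sigma_*^{-1}V)^{-1}V^\top\Sigma_*^{-1}\{u-V(b_n-\beta)\}+o_P(N^{-1/2})=\widetilde\beta(\mathcal P_*)+o_P(N^{-1/2}).$$

The two models have bounded Kullback–Leibler divergence, so they are contiguous, and both statements hold under the true model. Least squares is $\sqrt N$-consistent. With probability arbitrarily close to one, $\widehat\beta^0$ therefore lies among boundedly many such grid points $b_n$. This proves the expansion of $\bar\beta$, and (14) for $\widehat{\mathcal I}$.

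Given $V$, the vector $V^\top\Sigma_*^{-1}u$ is normal with covariance $V^\top\Sigma_*^{-1}\Sigma\Sigma_*^{-1}V$. The matrices $\Sigma_*^{-1}\Sigma\Sigma_*^{-1}$ and $\Sigma_*^{-1}$ agree on each block of $\mathcal P_*$, and hence on each subject. By (13), this covariance and $V^\top\Sigma_*^{-1}V$ both equal $\mathcal I+o_P(N)$. The two normal limits follow.

Finally, the conditions hold with the same $\eta_n$ and $\mathcal I$ along any sequence $(\theta_n,\tau_n)$ with $|\theta_n|\le\vartheta$. The loss is bounded and continuous, which gives the uniform risk statement. □

**Proof of Remark 1.** The law of $u$ and the density $\bar p_\Sigma$ are now invariant under $I_n\otimes O$ for every orthogonal $O$. A random vector $x$ with this invariance satisfies

$$\mathrm E(x^\top\bar\Lambda x\mid\|x\|)=T^{-1}\operatorname{tr}(\Lambda)\|x\|^2,$$

and $T^{-1}\operatorname{tr}\Lambda_c\le\sqrt L$. Taking $x=\phi$ reduces (9) to the case $\Lambda=I_T$.

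In (15) we may assume $(I-\Pi)m=0$. Absorbing this vector into $u$ changes the law of $u$ by $o(1)$ in total variation, and changes $V^\top\Sigma_*^{-1}u$ by $o_P(\sqrt N)$. The vector in braces then has the above invariance, so (15) holds. Every other use of (12) and (13) involves a matrix $Q_0\otimes I_T$, for which the fourth moment bound suffices. □

**Proof of Theorem 3(ii) and (iii).** Put $\zeta=\{\ln(nT)/T\}^{1/2}$, which tends to zero in (ii). Round each $\Gamma_{ij}(l)$ toward zero to a multiple of $\zeta$. By (8), this moves $\Sigma$ by at most $\sqrt{L\zeta N}$ in Frobenius norm. For each $i$, the result is described by a list of at most $L/\zeta$ signed pairs $(j,l)$ with $|l|<T$, repetitions allowed. There are at most $(4nT+1)^{nL/\zeta}=e^{o(N)}$ possible results. Project them onto the convex set $\mathbb S_L$. This gives a family $\mathcal F$, free of $\Sigma$, that contains some $S_0$ with $\|S_0-\Sigma\|_F^2=o(N)$.

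Replace the first stage by $\widehat\Omega=\widehat S^{-1}$, where $\widehat S$ maximizes $p_S(e)$ over $\mathcal F$. Suppose $\|e-u\|^2=o_P(N)$. Then $\ln p_S(e)-\ln p_S(u)=o_P(N)$ uniformly on $\mathbb S_L$. Also $\ln(p_\Sigma/p_{S_0})(u)$ has mean $o(N)$ by Lemma 1(ii), and variance $O(N)$. Hence $\ln(p_{\widehat S}/p_\Sigma)(u)\ge-o_P(N)$. Lemma 1(iv) and a union bound give

$$\tfrac12\ln(p_{\widehat S}/p_\Sigma)(u)+c_0D(\widehat S,\Sigma;u)\le\ln|\mathcal F|+O_P(1).$$

So $D(\widehat S,\Sigma;u)=o_P(N)$, which yields the conclusion of Proposition 3 with $\Sigma$ in place of $\Sigma_*$. The proof of the expansion in Theorem 2 now applies. It used only (12) and $\|(V^\top V)^{-1}\|=O_P(N^{-1})$, so it covers dependent $V_i$ as well.

For (iii), take a subsequence on which $\lambda_n\ge c>0$. Use serially independent errors in independent pairs, with unit variance and correlation $\rho>0$, leaving one subject unpaired if $n$ is odd. Choose $\rho$ so small that Condition 2 and (8) hold and $-\frac12\ln(1-\rho^2)<c$. As in Corollary 2, Conditions 3 and 4 hold and $\mathcal P_*$ consists of singletons. The variance ratio tends to $1/(1-\rho^2)$. □

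**Proof of Corollaries 1–3.** For Corollary 1, square summability of the covariances gives Condition 3. We use the multivariate Szegő theorem [17]: for continuous $F$, the average of $F$ over the eigenvalues of the covariance of a growing cube tends to the mean of $F$ composed with the spectral density. Hence $h([n])=\frac n2\ln\mathrm{GM}+o(n)$ and $N/\operatorname{tr}\Sigma^{-1}\to\mathrm{HM}$.

By the chain rule, $2h([n])/n$ also tends to the log prediction variance of a site given its lexicographic past. That variance is therefore GM. The chain rule on any set $B$ then gives $h(B)\ge\frac12\ln\mathrm{AM}+\frac{|B|-1}2\ln\mathrm{GM}$. With $\lambda^*=\frac12\ln(\mathrm{AM}/\mathrm{GM})$,

$$\psi_\lambda(\mathcal P)\ge\tfrac n2\ln\mathrm{GM}+(\lambda^*-\lambda)|\mathcal P|,$$

with equality for singletons. For $\lambda>\lambda^*$, singletons are the unique minimizer. For bounded $\lambda\le\lambda^*-c$, comparison with the one-block partition gives $|\mathcal P_\lambda|=o(n)$ and $h(\mathcal P_\lambda)=h([n])+o(n)$. This verifies Condition 4, and above $T^*$ Lemma 1(ii) gives $\|\Sigma_*-\Sigma\|_F^2=o(N)$.

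For Corollary 2 and $\lambda>0$, every minimizer refines the clusters. For such partitions $\psi_\lambda(\mathcal P)+\lambda n=\sum_B\chi(|B|)$, where

$$\chi(j)=\tfrac12\ln\big[(1-\rho)^{j-1}\{1+(j-1)\rho\}\big]+\lambda(j-1).$$

This function is concave with $\chi(1)=0$, so $\chi(j)\ge\chi(b)(j-1)/(b-1)$. The unique minimizer consists of singletons if $\chi(b)>0$, and of the clusters if $\chi(b)<0$. For $\lambda\le0$, minimizers have the same value of $h$ as the clusters. The claims follow.

For Corollary 3, write $\psi_\lambda(\mathcal P)+\lambda n$ as a sum over the subjects $i$ that are not last in their block. By the Markov property, subject $i$ contributes $\lambda+\frac12\ln(1-\varrho^2)$, where $\varrho$ is its correlation with the next member of the block. We have $|\varrho|\le|\rho_i|$, with equality if that member is $i+1$. The stated partition minimizes every contribution. The formula for $\mathsf v_n$ follows from the trace of its tridiagonal precision matrix. □

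### 7.2. Technical results

**Lemma 1.** *Let $S,S'\in\mathbb S_L$ have order $q$. Put $\Delta=S'^{-1}-S^{-1}$ and $D(S',S;x)=\|\Delta x\|^2+\|\Delta\|_F^2$.*

*(i) $\|\Delta\|_F+\|S^{1/2}-S'^{1/2}\|_F\lesssim\|S-S'\|_F$, and $|\ln\det S-\ln\det S'|\lesssim\sqrt q\,\|S-S'\|_F$.*

*(ii) $\ln\det S'-\ln\det S+\operatorname{tr}(S'^{-1}S)-q\asymp\|S-S'\|_F^2$. In particular, $\ln\det S_{\mathcal P}-\ln\det S\gtrsim\|S-S_{\mathcal P}\|_F^2$.*

*(iii) $\ln\det S_B-\operatorname{tr}\{(\ln S)_B\}\gtrsim\|E_BSE_{B^c}^\top\|_F^2$.*

*(iv) There is $c_0=c_0(L)>0$ such that, for $X\sim N(0,S)$,*

$$\mathrm E\exp\{\tfrac12\ln(p_{S'}/p_S)(X)+c_0D(S',S;X)\}\le1.$$

**Proof.** Parts (i) and (ii) follow by differentiating along the segment from $S$ to $S'$.

For (iii), let $x$ be a unit eigenvector of $S_B$ with eigenvalue $\mu$, padded with zeros. On $[1/L,L]$ we have $\ln t\le\ln\mu+(t-\mu)/\mu-(t-\mu)^2/(2L^2)$. Hence $x^\top(\ln S)x\le\ln\mu-\|E_{B^c}Sx\|^2/(2L^2)$. Sum over an eigenbasis.

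For (iv), $\sqrt{p_Sp_{S'}}=\varrho\,p_{S''}$, where $S''^{-1}=(S^{-1}+S'^{-1})/2$. Strong concavity of $\ln\det$ gives $\ln\varrho\le-c\|\Delta\|_F^2$. Under $p_{S''}$, if $4c_0L^3\le1$,

$$\ln\mathrm Ee^{c_0\|\Delta X\|^2}=-\tfrac12\ln\det(I-2c_0\Delta S''\Delta)\le2c_0L\|\Delta\|_F^2.$$

It remains to take $c_0(2L+1)\le c$. □

A *fractional partition* is a family of weights $w_B\ge0$ on nonempty sets, with $\sum_{B\ni i}w_B=1$ for all $i$. Put $h(w)=\sum_Bw_Bh(B)$, $|w|=\sum_Bw_B$ and $\psi_\lambda(w)=h(w)-\lambda|w|$. The fractional partition $w\wedge\mathcal P$ is obtained by giving weight $w_B$ to each nonempty $B\cap C$, $C\in\mathcal P$, and adding the weights of equal sets.

The first part of the next lemma is classical [8,14]. The second shows that near-minimizers determine the precision matrix.

**Lemma 2.**

*(i) $\psi_\lambda(w)\ge\psi_\lambda(w\wedge\mathcal P_\lambda)\ge n\Psi_n(\lambda)$.*

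*(ii) Assume Condition 4 and $\lambda_n\le1+\ln L$. Put $R_B=\Sigma_B^{-1}E_B-E_B\Sigma_*^{-1}$. If $\psi_{\lambda_n}(w)\le n\Psi_n(\lambda_n)+o(n)$, then $\sum_Bw_B\|R_B\|_F^2=o(N)$.*

Since (ii) holds for every sequence $w$, it also holds for random $w$, with $o_P$ in place of $o$.

**Proof.** (i) The function $F(B)=h(B)-\lambda$ is submodular, because Gaussian entropy is. Maximize $\sum_it_i$ subject to $\sum_{i\in B}t_i\le F(B)$ for all nonempty $B$. At a maximizer, every subject lies in a tight set, and the union of two intersecting tight sets is tight. The maximal tight sets thus form a partition of value $\sum_it_i$. Every fractional partition has value at least $\sum_it_i$. This proves the second inequality.

Let $C_1,\dots,C_j$ be the blocks of $\mathcal P_\lambda$ that meet $B$. Adding them to $B$ one at a time and using submodularity,

$$F(B)+\sum_lF(C_l)\ge F\Big(\bigcup_lC_l\Big)+\sum_lF(B\cap C_l).$$

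Optimality of $\mathcal P_\lambda$ gives $F(\bigcup_lC_l)\ge\sum_lF(C_l)$. This proves the first inequality.

(ii) Bound the gap by $\alpha^2n$, where $0<\alpha\to0$, and let $\mathcal P^\pm=\mathcal P_{\lambda_n\pm\alpha}$. We have $\psi_{\lambda_n\pm\alpha}(w)\ge\psi_{\lambda_n\pm\alpha}(\mathcal P^\pm)$ and $\psi_{\lambda_n}(w)\le\psi_{\lambda_n}(\mathcal P^\pm)+\alpha^2n$. Subtracting gives

$$|\mathcal P^-|-\alpha n\le|w|\le|\mathcal P^+|+\alpha n.$$

The values of $\psi_{\lambda_n}$ at $w$ and $\mathcal P^\pm$ agree up to $o(n)$. Hence $h(\mathcal P^-)-o(n)\le h(w)\le h(\mathcal P^+)+o(n)$, and Condition 4 gives $h(w)=h(\mathcal P_*)+o(n)$. By (i), the same argument applies to $w\wedge\mathcal P_*$. Lemma 1(ii) and (iii) now give

$$\begin{aligned}\sum_Bw_B\|(\Sigma_*)_B-\Sigma_B\|_F^2&\lesssim T\{h(w\wedge\mathcal P_*)-h(w)\}=o(N),\\ \sum_Bw_B\|E_B\Sigma_*E_{B^c}^\top\|_F^2&\lesssim T\{h(w\wedge\mathcal P_*)-h(\mathcal P_*)\}=o(N).\end{aligned}$$

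The second line uses $\sum_Bw_B\operatorname{tr}\{(\ln\Sigma_*)_B\}=\ln\det\Sigma_*$. The two left sides add up to $\sum_Bw_B\|E_B\Sigma_*-\Sigma_BE_B\|_F^2$. Finally, $R_B=\Sigma_B^{-1}(E_B\Sigma_*-\Sigma_BE_B)\Sigma_*^{-1}$. □

We next approximate the panel by independent clusters. For given $r$, take $\mathcal C$ from Condition 3. Put $\Sigma'=\Sigma_{\mathcal C}$ and $u'=\Sigma'^{1/2}\Sigma^{-1/2}u$. Let $q_B$ be the density of $u_B'$, and let $\nu(B)$ be the number of blocks of $\mathcal C$ that meet $B$. Let $\mathcal A$ be the family of nonempty subsets of blocks of $\mathcal C$, so that $|\mathcal A|\le2^rn$.

**Lemma 3.**

*(i) $\mathrm E\|u-u'\|^2\lesssim\epsilon(r)^2N$.*

*(ii) For $\lambda\ge0$, $\psi_\lambda(\mathcal P_\lambda\wedge\mathcal C)\le n\Psi_n(\lambda)+O\{\epsilon(r)n\}$.*

*(iii) $\sum_Bn^{-\nu(B)}\le\exp(2^r)$.*

*(iv) There is a random variable $\Xi$ with $\mathrm E\,\Xi\le2^rn\sqrt{r/T}$ such that, for all fractional partitions $w$,*

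$$\Big|-\frac1T\sum_Bw_B\ln q_B(u_B')-c_1n-h(w\wedge\mathcal C)\Big|\le\Xi.$$

**Proof.** Part (i) follows from Lemma 1(i). So does (ii), because $\|\Sigma_{\mathcal P}-\Sigma_{\mathcal P\wedge\mathcal C}\|_F\le\|\Sigma-\Sigma'\|_F$ and refinement does not reduce the number of blocks. The sum in (iii) is at most $(1+2^r/n)^n$. For (iv), $q_B$ factorizes over the sets $B\cap C$, and the weights of $w\wedge\mathcal C$ are at most one. We may therefore take

$$\Xi=\frac1{2T}\sum_{A\in\mathcal A}\big|u_A'^\top\Sigma_A^{-1}u_A'-|A|T\big|.\qquad\square$$

**Proposition 1 (Entropy of a relabeled panel).** *Let $\Sigma\in\mathbb S_{L'}$.*

*(i) If (5) holds, then every partition $\mathcal Q$ with blocks of size at most $r$ satisfies*

$$H(\Sigma)\le N(c_1+\lambda_n)+T\psi_{\lambda_n}(\mathcal Q)+O\{d(r,k)^2N\}+n\ln(2k).$$

*(ii) If Condition 3 holds and $T\to\infty$, then*

$$H(\Sigma)\ge N\{c_1+\lambda_n+\Psi_n(\lambda_n)\}-o(N),$$

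*uniformly over covariances with the same function $\epsilon$.*

**Proof.** (i) Let $S$ be block diagonal on $\mathcal Q$, with blocks chosen as in (5). A relabeling of $S$ is determined by the set of first members of its blocks, the predecessor of every other subject, and one index in $\{1,\dots,k\}$ per block. There are at most $(2k)^nn^{n-|\mathcal Q|}$ distinct relabelings, and they have equal weight in $\bar p_S$. By Gibbs' inequality and the symmetry of $\bar p_S$,

$$H(\Sigma)\le-\mathrm E\ln\bar p_S(u)\le-\mathrm E\ln p_S(u)+(n-|\mathcal Q|)\ln n+n\ln(2k).$$

By Lemma 1(ii), $-\mathrm E\ln p_S(u)=c_1N+Th(\mathcal Q)+O\{d(r,k)^2N\}$.

(ii) We first pass to $\Sigma'$ by the continuity argument of [15]. We have $\|\nabla\ln\bar p_\Sigma(x)\|\le L'\|x\|$. Gibbs' inequality and Lemma 3(i) give

$$H(\Sigma')\le-\mathrm E\ln\bar p_\Sigma(u')\le H(\Sigma)+O\{\epsilon(r)N\}.$$

For an injection $\iota:C\to[n]$, write $u_\iota'=(u'_{\iota(i)})_{i\in C}$. Then

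$$n!\,\bar p_{\Sigma'}(u')=\sum_\tau\prod_{C\in\mathcal C}q_C(u'_{\tau|C}).$$

For each $\tau$, the sets $\tau C$ form a partition whose common refinement with $\mathcal C$ has $\sum_C\nu(\tau C)$ blocks. Lemma 3(iv) and the definition of $\Psi_n$ imply

$$\prod_Cn^{\nu(\tau C)}q_{\tau C}(u'_{\tau C})\le\exp\big[-N\{c_1+\Psi_n(\lambda_n)\}+T\Xi\big].$$

Multiply and divide each summand by this product. Then enlarge the sum by letting the restrictions $\tau|C$ range independently over all injections. We obtain

$$n!\,\bar p_{\Sigma'}(u')\le e^{-N\{c_1+\Psi_n(\lambda_n)\}+T\Xi}\prod_CW_C,\qquad W_C=\sum_\iota n^{-\nu(\iota C)}\frac{q_C(u'_\iota)}{q_{\iota C}(u'_{\iota C})}.$$

Each ratio has mean one, since its denominator is the true density. So $\mathrm EW_C\le r!\exp(2^r)$ by Lemma 3(iii). Take logarithms and expectations, and use Jensen's inequality and $\ln n!\ge N\lambda_n-n$:

$$H(\Sigma')\ge N\{c_1+\lambda_n+\Psi_n(\lambda_n)\}-2^rn\sqrt{rT}-n(1+\ln r!+2^r).$$

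Let $r\to\infty$ slowly. □

**Proposition 2 (Short panels).** *Let $T\to\infty$ and $T\le\ln n/(1+\ln L)$. Put $H_i=T\{c_1+h(\{i\})\}$. Uniformly over $\Sigma\in\mathbb S_{L'}$,*

$$H(\Sigma)\ge\sum_iH_i-o(N).$$

**Proof.** Let $p_i$ be the density of the series $u_i$, whose entropy is $H_i$. Put $\widetilde p_i=\max(p_i,e^{-H_i-T/8})$. Then $\mathrm E\ln\widetilde p_i(u_i)\le-H_i+O(\sqrt T)$.

Factorize $p_\Sigma(x)=\prod_jp_{S_j}\{x_j-\mu_j(x_1,\dots,x_{j-1})\}$, where the conditional covariances $S_j$ lie in $\mathbb S_{L'}$. Summing over $\tau(n),\tau(n-1),\dots$ in turn gives

$$n!\,\bar p_\Sigma(u)\le\prod_i\widetilde p_i(u_i)\prod_j\sup_\mu W_j(\mu),\qquad W_j(\mu)=\sum_i\frac{p_{S_j}(u_i-\mu)}{\widetilde p_i(u_i)}.\tag{16}$$

Each summand $Y_i$ of $W_j(\mu)$ has mean at most one. It is bounded by $\exp\{T(\ln L+3/4)\}\le n^{1-c}$, where $c=1/\{4(1+\ln L)\}$.

We use [6, Theorem 1]: if centered jointly Gaussian vectors $u_i$ satisfy $\operatorname{Var}(u)\preceq\varrho\operatorname{diag}\{\operatorname{Var}(u_i)\}$, then

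$$\mathrm E\prod_iF_i(u_i)\le\prod_i\{\mathrm EF_i(u_i)^\varrho\}^{1/\varrho}$$

for nonnegative measurable $F_i$. Take $\varrho=L'^2$ and $F_i=\exp\{Y_i/(\varrho n^{1-c})\}$. Since $e^x\le1+2x$ on $[0,1]$, Markov's inequality gives $\Pr\{W_j(\mu)>3n\}\le\exp(-n^c/\varrho)$.

The maximum of $W_j$ is attained in the convex hull of the $u_i$. With probability $1-O(T/n)$, this hull lies in the ball of radius $n$. That ball has a $1/n$-net of size $\exp\{O(\ln^2n)\}$, and $W_j$ has Lipschitz constant $O(n^{2-c})$. Therefore $\sup W_j\le4n$ with probability $1-O(T/n)$. Since always $\sup W_j\le n^2$, we get $\mathrm E\ln\sup W_j\le\ln n+O(1)$. Taking logarithms and expectations in (16) yields $H(\Sigma)\ge\sum_iH_i-O(n\sqrt T)$. □

**Proposition 3 (First stage).** *Under the conditions of Theorem 2, if $\|e-u\|=O_P(\sqrt{JT})$, then*

$$\|\widehat\Omega(e)e-\Sigma_*^{-1}u\|^2+\|\widehat\Omega(e)-\Sigma_*^{-1}\|_F^2=o_P(N).$$

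**Proof.** Take $r$ as in (6), put $\lambda=\lambda_n+\delta_n$, and let $w$ solve (3). For any feasible weights and covariances, the objective is a constant plus $e^\top\Omega e/(2T)$, with $\|\Omega\|\le L$. By Lemma 3(i), replacing $e$ by $u'$ changes it by $O_P(\eta_nn)$, uniformly over these choices.

Compare the solution with the feasible partition $\mathcal P_\lambda\wedge\mathcal C$, equipped with the covariances from (5). By Lemmas 1(ii) and 3(ii), the objective of this competitor at $u'$ has mean at most $c_1n+n\Psi_n(\lambda)+O(\eta_nn)$. Its variance is $O(n/T)$. Hence

$$\sum_Bw_B\Big\{-\frac1T\ln p_{\widehat S_B}(u_B')-\lambda\Big\}\le c_1n+n\Psi_n(\lambda)+O_P(\eta_nn).\tag{17}$$

Let $w'=w\wedge\mathcal C$, and define

$$G=\psi_\lambda(w')-n\Psi_n(\lambda)\ge0,\qquad U=|w'|-|w|=\sum_Bw_B\{\nu(B)-1\}\ge0,$$

$$\bar\xi=\frac1T\sum_Bw_B\ln\frac{p_{\widehat S_B}}{q_B}(u_B'),\qquad\bar D=\frac1T\sum_Bw_BD(\widehat S_B,\Sigma_B';u_B').$$

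Here $U$ counts mergers of independent pieces. By Lemma 3(iv), (17) becomes

$$G+\lambda U-\bar\xi\le O_P(\eta_nn).\tag{18}$$

We bound the gain from such mergers by a weighted union bound, in the manner of [3]. Suppose that variables $\zeta_{B,S}$, $S\in\mathcal D_{|B|}$, satisfy $\mathrm E\exp(\zeta_{B,S})\le1$. By $x\le\exp(x)$, $w_B\le1$ and Lemma 3(iii),

$$\sum_Bw_B\big[\zeta_{B,\widehat S_B}-\{\nu(B)-1\}\ln n\big]\le n\sum_{B,S}n^{-\nu(B)}\exp(\zeta_{B,S})=O_P(\eta_nN).$$

Apply this to the log-likelihood ratios, and then to the exponents in Lemma 1(iv):

$$\bar\xi\le\lambda_nU+O_P(\eta_nn),\qquad\tfrac12\bar\xi+c_0\bar D\le\lambda_nU+O_P(\eta_nn).\tag{19}$$

Inequality (18) and the first part of (19) give $G+\delta_nU=O_P(\eta_nn)$. Thus $\lambda_nU=o_P(n)$, because either $\lambda_n$ is bounded or only singletons are allowed and $U=0$. Inequality (18) also gives $\bar\xi\ge-O_P(\eta_nn)$. The second part of (19) then yields $\bar D=o_P(n)$.

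Next, $\sum_Aw_A'\|R_A\|_F^2=o_P(N)$. If $\lambda_n\le1+\ln L$, this follows from Lemma 2(ii), since $G=o_P(n)$ and $\delta_n\to0$. Otherwise $w'=\mathcal P_*$ and the sum is zero. For $A\in\mathcal A$, the variable $\|R_Au'\|^2$ has mean at most $L\|R_A\|_F^2$ and variance $O(rT)$. Summing the absolute deviations over $\mathcal A$ gives

$$\sum_Aw_A'\|R_Au'\|^2\le o_P(N)+O_P(2^rn\sqrt{rT})=o_P(N).$$

Finally, for any $x\in\mathbb R^N$, Jensen's inequality applied to each subject gives

$$\begin{aligned}\|(\widehat\Omega-\Sigma_*^{-1})x\|^2&\le\sum_Bw_B\|\widehat S_B^{-1}x_B-E_B\Sigma_*^{-1}x\|^2\\&\le2\sum_Bw_B\|\{\widehat S_B^{-1}-(\Sigma_B')^{-1}\}x_B\|^2+2\sum_Aw_A'\|R_Ax\|^2.\end{aligned}$$

Summing over the coordinate vectors $x$ proves the Frobenius norm statement. Taking $x=u'$ proves the other statement, because $\|e-u'\|+\|u-u'\|=o_P(\sqrt N)$. □
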